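# Sharp sensitivity analysis for path-specific effects with an unknown number of unmeasured confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis should be valid however many confounders were omitted, but it is usually carried out with one. For a single regression coefficient this loses nothing. Zhang and Ding showed that it can understate the bias of an indirect effect, and left path-specific effects open. We study recursive linear systems with any number of ordered, possibly vector-valued variables, under their partial $R^2$ bounds. Our main theorem says that a counterfactual quantity defined through $w$ hypothetical worlds can be reproduced exactly by $w$ confounders obeying the same bounds. In particular, two confounders give the sharp bounds for every path-specific effect without a recanting witness, whatever the number and dimensions of the mediators. These bounds can be approximated to any accuracy in polynomial time. We also characterize the effects for which one confounder is enough: their paths are specified by visiting some scalar mediators and avoiding some other mediators. With recanting witnesses, the number of confounders needed can grow linearly in the number of mediators, and approximating the bounds is NP-hard.

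**Keywords:** causal inference; mediation; omitted-variable bias; partial identification; recanting witness; robustness value

## 1. Introduction

### 1.1. Path-specific effects and unmeasured confounding

When an exposure is followed by several mediators, one usually wants to know which routes carry its effect to the outcome. In a linear system, the effect along a set of paths is a sum of products of regression coefficients. The direct and indirect effects of Baron and Kenny (1986) are the simplest examples. Mediators are rarely randomized, so all of these coefficients may be confounded, and by the same omitted variables.

A sensitivity analysis bounds the strength of the omitted variables and reports the resulting range of the effect. Their number is unknown. For one regression coefficient this is harmless, because under partial $R^2$ bounds a scalar confounder is as damaging as any vector (Hosman et al., 2010; Cinelli and Hazlett, 2020; Freidling and Zhao, 2023).

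Zhang and Ding (2022) brought this approach to mediation, with one bound for each variable given its predecessors. They obtained sharp ranges for the direct and indirect effects through one block of mediators. They also discovered that a scalar confounder is not enough for the indirect effect when that block is a vector and the exposure is not randomized. They posed path-specific effects as an open problem. It is not clear in advance how many confounders such an analysis must allow, or whether the resulting nonconvex optimization can be solved.

Other work addresses different models. Cinelli et al. (2019) study which sensitivity parameters identify a coefficient of a linear structural model. Kilbertus et al. (2019) search numerically over correlation matrices of the errors. The sharp nonparametric bounds of Frauen et al. (2023) exclude mediator–outcome confounding. Ohnishi and Li (2026) treat a randomized exposure and one mediator, and Ou et al. (2026) index longitudinal path-specific effects by fully specified sensitivity functions.

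### 1.2. Our contributions

We first prove a reduction theorem for arbitrary recursive linear systems (Theorem 1). Suppose that a quantity is computed by evaluating the structural equations on $w$ configurations of the variables. Then any confounder can be replaced by a $w$-dimensional one without changing the quantity, the observed distribution, or the validity of the $R^2$ bounds. The result is exact at every strength of confounding, and $w$ cannot be lowered in general.

We then determine all path-specific effects for which one confounder suffices (Theorem 2).

Next we show that the recanting witness, which governs nonparametric identification (Avin et al., 2005), also matters for linear sensitivity analysis. Without one, two confounders suffice, and the sharp bounds can be approximated in polynomial time (Theorem 3). With one, no fixed number suffices, and approximation is NP-hard (Theorem 4).

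Theorem 1 is related in spirit to bounds on the rank of solutions of semidefinite programs (Pataki, 1998; E.-Nagy et al., 2014). Those bounds concern linear objectives and depend on the number or sparsity of the constraints. Here the objective is a polynomial of unbounded degree, the graph is complete, and the bound does not depend on the size of the system.

### 1.3. Overview of the results for practitioners

The following table gives the number of confounders that an analysis must allow in order to be sharp against arbitrarily many.

| Set of paths | Confounders needed |
|---|---|
| All paths that visit given scalar mediators and avoid given mediators | 1 |
| Any other set in which membership depends only on the first edge | 2 |
| Any other set | At least 2, and at most twice the cut rank of Section 4.2 |

The first row includes total effects, controlled direct effects, and single paths through scalar mediators. The second includes the indirect effect through two ordered scalar mediators. All proofs are in the Supplementary Material.

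### 1.4. Notation and definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\succeq$ for the positive semidefinite order. Let $\mathrm{sym}(M)=(M+M^{\top})/2$, and let $e_i$ be the $i$th coordinate vector.

The observed variables $x=(x_0,\dots,x_q)$ are listed in causal order, and $x_j$ has dimension $d_j$. We call the indices *nodes*. All variables have been residualized on the observed baseline covariates, including the constant. We assume that $\Sigma=\mathrm{cov}(x)$ is invertible. The short and long population least squares regressions are

$$x_j=\sum_{i<j}\tilde B_{ji}x_i+\tilde\varepsilon_j,\qquad x_j=\sum_{i<j}B_{ji}x_i+\Gamma_ju+\varepsilon_j .$$

Let $\tilde B$ and $B=B(u)$ be the strictly block lower triangular coefficient matrices, with block rows $\tilde B_j$ and $B_j$.

**Definition 1.** Fix $\rho_0,\dots,\rho_q\in[0,1)$. A random vector $u$, possibly defined on an enlarged probability space, is *admissible* if $\mathrm{cov}\{(x,u)\}$ is invertible and, for every $j$, the largest squared partial canonical correlation between $x_j$ and $u$ given $x_0,\dots,x_{j-1}$ is at most $\rho_j$.

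For scalar $x_j$ this is a bound on the partial $R^2$. For $q=2$ it is the model of Zhang and Ding (2022). A randomized exposure corresponds to $\rho_0=0$.

For path-specific effects, $x_0$ is a scalar exposure, $x_q$ is a scalar outcome, and the other nodes are mediators. We write $\alpha:i\leadsto j$ for a set of nodes with minimum $i$ and maximum $j$. The product of the coefficients along $\alpha$ is $B_\alpha$, which is the identity if $i=j$. A *path* is a set $P:0\leadsto q$. For a nonempty set $\pi$ of paths, the path-specific effect is

$$\tau_\pi(B)=\sum_{P\in\pi}B_P .$$

Let $\tilde\tau_\pi=\tau_\pi(\tilde B)$. Let $f$ be the indicator of $\pi$, defined on all sets of nodes.

**Definition 2.** Let $I_k(\pi)$ be the set of values of $\tau_\pi\{B(u)\}$ over admissible $u$ of dimension $k$, and let $I_\infty(\pi)=\bigcup_kI_k(\pi)$. The *confounder number* $\kappa(\pi)$ is the least $k\ge1$ such that $I_k(\pi)=I_\infty(\pi)$ for all $\Sigma$ and all $\rho_0,\dots,\rho_q$.

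The confounder number depends only on $\pi$ and the dimensions $d_j$.

## 2. Omitted-variable bias in recursive least squares

In this section all the $d_j$ are arbitrary. Section 2.1 parameterizes the long coefficients, and Section 2.2 gives the reduction theorem.

### 2.1. Natural parameterization of the coefficients

Let $S_j$ be the Cholesky factor of $\mathrm{cov}(\tilde\varepsilon_j)$. For a vector $z=(z_0,\dots,z_q)$, define the standardized short residual

$$Z_jz=S_j^{-1}(z_j-\tilde B_jz).$$

**Proposition 1.** A matrix $B$ equals $B(u)$ for an admissible $u$ of dimension $k$ if and only if there are $d_j\times k$ matrices $R_j$ with $\|R_j\|^2\le\rho_j$ such that, starting from $V_{-1}=0$,

$$B_j=\tilde B_j+S_jR_jV_{j-1},\qquad V_j=(I-R_j^{\top}R_j)^{-1/2}(V_{j-1}-R_j^{\top}Z_j)\qquad(0\le j\le q).\tag{1}$$

Proposition 1 iterates Theorem 2 of Zhang and Ding (2022). It is also a form of the Schur parameterization of positive definite matrices (Constantinescu, 1996). It shows that $I_k(\pi)$ is a continuous image of a compact convex set, hence a compact interval. Appending zero columns to the $R_j$ shows that $I_k(\pi)$ increases with $k$.

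The vectors $Z_jz$ and $V_jz$ depend only on $z_0,\dots,z_j$, and $B_jz$ depends only on $z_0,\dots,z_{j-1}$. We apply these matrices to such initial segments without comment.

### 2.2. Reducing the dimension of the unmeasured confounder

A counterfactual calculation does not use all of $B$. It evaluates each structural equation at a few inputs. The next definition records those evaluations.

**Definition 3.** A *history ending at $j\geq 1$* is a vector $z=(z_0,\dots,z_j)$. It is *valid* for $B$ if $z_j=B_jz$. For a finite set $\mathcal H$ of histories, let $W_t$ be the span of the segments $(z_0,\dots,z_t)$ of the histories that end at $t$ or later. The *width* of $\mathcal H$ is $\max_t\dim W_t$.

If all the histories are initial segments of $w$ vectors, which we call *worlds*, then the width is at most $w$.

**Theorem 1.** (i) Let $u$ be admissible, of any dimension. Let $\mathcal H$ be a set of histories that are valid for $B(u)$, with width at most $w$, where $w\geq1$. Then there is an admissible $u'$ of dimension $w$ such that every history in $\mathcal H$ is valid for $B(u')$.

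(ii) For every $w\ge2$, statement (i) is false if $u'$ is required to have dimension $w-1$.

The classical argument for one regression keeps the linear combination of $u$ that enters the outcome equation. That is not available here, since each equation uses its own combination. We instead build $u'$ one node at a time. The bias available to later equations is governed by the quadratic form $\|V_tz\|^2$ on $W_t$. We show that $w$ confounders can keep this form at least as large as it is under $u$, while altering the equations only at inputs that the calculation does not use.

For a first application, let $\mathcal A\ni0$ be a set of exposure nodes. Take $w$ regimes, each assigning values to the nodes in $\mathcal A$. Let every other node $j$ respond to one regime $s_j$. This defines $w$ worlds: $z_j^{(s)}$ is the value assigned by regime $s$ if $j\in\mathcal A$, and

$$z_j^{(s)}=B_jz^{(s_j)}\quad\text{for all }s,\qquad j\notin\mathcal A.\tag{2}$$

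**Corollary 1.** Every collection of $w$ worlds (2) produced by an admissible confounder is produced by an admissible confounder of dimension $w$.

The case $w=1$ covers any contrast of static longitudinal treatment regimes, with time-varying covariates and vector outcomes. A scalar confounder reproduces the effects on all variables at once. The case $w=2$ covers longitudinal mediation in which each variable responds to one of two treatment sequences, as in Shpitser (2013).

## 3. Sensitivity analysis for path-specific effects with a single unmeasured confounder

Call a node *forced* if every path in $\pi$ contains it, *forbidden* if none does, and *free* if adding or removing it never changes membership in $\pi$. Every node is of one of these three kinds exactly when

$$\pi=\{P:T\subseteq P,\ P\cap F=\emptyset\}\tag{3}$$

for disjoint sets $T\supseteq\{0,q\}$ and $F$.

**Theorem 2.** We have $\kappa(\pi)=1$ if and only if $\pi$ has the form (3) with $d_j=1$ for all $j\in T$.

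Theorem 2 marks the exact limit of the practice of positing one confounder. For any other path-specific effect, there are data and bounds for which that practice gives an interval that is too short.

With one mediator block, the total, direct and indirect effects make the block free, forbidden and forced, respectively. The distinction found by Zhang and Ding (2022, Proposition 5) is then the condition $d_j=1$. Theorem 2 reveals a second obstruction, the failure of (3), which is present even when every variable is a scalar.

## 4. Sensitivity analysis for path-specific effects with multiple unmeasured confounders

A mediator $j$ is a *recanting witness* for $\pi$ if there are $\alpha:0\leadsto j$ and $\omega,\omega':j\leadsto q$ with $\alpha\cup\omega\in\pi$ and $\alpha\cup\omega'\notin\pi$. Section 4.1 treats effects without a recanting witness, and Section 4.2 treats the general case.

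### 4.1. Effects without a recanting witness

There is no recanting witness if and only if membership in $\pi$ depends only on the first edge of the path; for necessity, take $\alpha=\{0,j\}$. Let $s_j=1$ if the paths starting with $0\to j$ belong to $\pi$, and $s_j=0$ otherwise. Put $s_0=0$, and define the observable quantities

$$b_0=-S_0^{-1},\qquad b_j=S_j^{-1}\tilde B_{j0},\qquad h_j^{\top}=\{(I-\tilde B)^{-1}\}_{qj}S_j\qquad(j\ge1).$$

**Theorem 3.** Suppose that $\pi$ has no recanting witness.

(i) We have $\kappa(\pi)=1$ if $s_1\le\dots\le s_q$, or if exactly one $s_j$ equals 1 and that node is a scalar. In all other cases $\kappa(\pi)=2$.

(ii) The sharp interval $I_\infty(\pi)=[L,U]$ is the range of

$$\tau_\pi=\tilde\tau_\pi+\sum_{j=1}^qh_j^{\top}R_jv_{j-1}^{(s_j)}\tag{4}$$

over $d_j\times2$ matrices with $\|R_j\|^2\le\rho_j$. Here $v_{-1}^{(0)}=v_{-1}^{(1)}=0$ and

$$v_j^{(s)}=(I-R_j^{\top}R_j)^{-1/2}\left\{v_{j-1}^{(s)}-R_j^{\top}R_jv_{j-1}^{(s_j)}+(s-s_j)R_j^{\top}b_j\right\}.\tag{5}$$

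(iii) Fix $\bar\rho<1$ and suppose that all $\rho_j\le\bar\rho$. Given $0<\delta<1/2$, one can compute attainable values $\hat L,\hat U$ within $\delta(U-L)$ of $L,U$, respectively. The number of real arithmetic operations, including square roots, is polynomial in $\dim(x)$ and $1/\delta$.

Parts (i) and (ii) remove the unknown dimension of $u$ from the problem. Part (iii) gives a global guarantee although (4) is not convex. Extending $[\hat L,\hat U]$ by $\delta(\hat U-\hat L)/(1-2\delta)$ at each end gives an interval that is certain to contain $[L,U]$.

The reduction also limits what a scalar analysis can miss when confounding is weak.

**Proposition 2.** Suppose that $\pi$ has no recanting witness. Fix $\Sigma$ and $\sigma_j\geq 0$, and let $\rho_j=\epsilon\sigma_j^2$. As $\epsilon\to0$, the endpoints of $I_k(\pi)$ are $\tilde\tau_\pi\pm\epsilon M_k+O(\epsilon^2)$, where $M_\infty=M_2\le2M_1$. If all mediators are scalars, then $M_\infty\le\sqrt2M_1$, and this constant is attained.

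### 4.2. Effects with recanting witnesses

For $0\le t<q$, the *cut matrix* at $t$ has entries $f(\alpha\cup\omega)$, with rows $\alpha\subseteq\{0,\dots,t\}$ and columns $\omega\subseteq\{t+1,\dots,q\}$. The *cut rank* $\mathrm{rk}(\pi)$ is the largest rank of these matrices. Nisan (1991) used such ranks to measure the width of algebraic branching programs.

**Theorem 4.** (i) Every $\pi$ satisfies $\kappa(\pi)\le2\,\mathrm{rk}(\pi)$ and $\kappa(\pi)\le\dim(x)$.

(ii) For every $n$, there is a $\pi$ with $\mathrm{rk}(\pi)\le n$, and there are $\Sigma$ and bounds $\rho_j$, such that $I_k(\pi)=\min(k,n)\,[-\lambda,\lambda]$ for all $k$ and some $\lambda>0$.

(iii) For every $n$, there is a $\pi$ with $4n$ scalar mediators and $\kappa(\pi)\ge n$.

(iv) Given rational $\Sigma$ and $\rho_j$, it is NP-hard to approximate the upper endpoint of $I_\infty(\pi)$ to within one percent of the length of the interval. This holds even for controlled direct effects with scalar variables, that is, for (3) with $T=\{0,q\}$.

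Part (ii) shows that the first bound in (i) is optimal up to the factor 2. It also shows that any fixed number of confounders can miss almost all of the bias. By (i) and (iii), the largest confounder number with $p$ scalar mediators has order $p$. Part (iv) shows that a small confounder number does not by itself make the problem tractable: there $\kappa(\pi)=1$, but uncontrolled mediators precede controlled ones.

## 5. Illustrations

### 5.1. Mediation analysis with two ordered mediators

With two scalar mediators there are four paths and 15 nonempty sets of paths. Nine sets have the form (3) and need one confounder. The other six are the four sets of three paths and the pairs

$$\{0\to3,\ \ 0\to1\to2\to3\},\qquad\{0\to1\to3,\ \ 0\to2\to3\}.$$

They need at least two confounders by Theorem 2. They need exactly two, because the histories (S5) below have width at most 2: we have $W_1\subseteq\mathbb R^2$, and only two histories end after node 1.

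### 5.2. The Baron–Kenny approach

Let $q=2$. The direct effect is $B_{20}$ and the indirect effect is $B_{21}B_{10}$. For a joint analysis of the two with vector $u$, Zhang and Ding (2022) propose a nonlinear semidefinite program in a matrix of order $d_1+2$. However, both effects are read off from the two worlds

$$(1,\ B_{10},\ B_{20}+B_{21}B_{10}),\qquad(0,\ B_{10},\ B_{21}B_{10}).$$

Apply Theorem 1 to these two histories and to $(1,B_{10})$. Two confounders then give the entire joint range of the two effects, and hence of the proportion mediated, for every $d_1$.

One confounder does not give the joint range, even when $d_1=1$. Take $S_j=1$, $\tilde B_{10}=\tilde B_{21}=1$, and $(\rho_0,\rho_1,\rho_2)=(4\epsilon,\epsilon,\epsilon)$. By (S6) and Lemma S5, the largest bias of the direct minus the indirect effect is $2\epsilon+O(\epsilon^2)$ with one confounder. It is at least $3\epsilon+O(\epsilon^2)$ with two.

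Finally, the robustness value of the point estimate is the least common bound $\rho_0=\rho_1=\rho_2$ at which the effect can vanish. Let $\mathrm{RV}_1$ and $\mathrm{RV}_\infty$ be its values for the indirect effect with scalar and unrestricted $u$. Put $\beta=S_0b_1$ and $\theta=h_1/S_2$.

**Proposition 3.** Suppose that $d_1\ge2$ and $\theta^{\top}\beta>0$. Then $\mathrm{RV}_k/(1-\mathrm{RV}_k)^{1/2}=\lambda_k$, where

$$\lambda_1=\frac{\|\theta+\beta\|-\|\theta-\beta\|}{2},\qquad\lambda_\infty^2=\frac{(\theta^{\top}\beta)^2}{\|\theta\|^2+\|\beta\|^2+2\{\|\theta\|^2\|\beta\|^2-(\theta^{\top}\beta)^2\}^{1/2}}.$$

Consequently $2^{-1/2}\le\mathrm{RV}_\infty/\mathrm{RV}_1\le1$, and the lower constant is best possible.

This accounts for the ratio of about $3/4$ in the simulations of Zhang and Ding (2022). A few ratios in their Table S1 are slightly below $2^{-1/2}$, presumably because their values come from a grid search and numerical optimization.

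## 6. Discussion

The equality $I_k(\pi)=I_\infty(\pi)$ for $k\geq\kappa(\pi)$ holds for every $\Sigma$ and every choice of bounds. It therefore carries over to robustness values, to plug-in estimates, and to confidence sets formed by taking the union of the intervals over a confidence region for $\Sigma$. We make no claim about worst-case bootstrap $t$ statistics with the sensitivity parameters held fixed.

The results concern least squares coefficients, with no exclusion restrictions on the long regressions. Their causal interpretation requires a linear structural model. The polynomial in Theorem 3(iii) has high degree, and a faster certified algorithm would be useful.

Two questions remain open. We have not determined $\kappa(\pi)$ exactly for every effect with a recanting witness. We also do not know whether, without a recanting witness, $\mathrm{RV}_1/\mathrm{RV}_\infty$ is bounded by a universal constant at all strengths of confounding.

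# Supplementary material

## A. Proofs

### A.1. Some useful lemmas

We use the elementary fact that $X^{\top}X\preceq Y^{\top}Y$ implies $X=KY$ for some $K$ with $\|K\|\le1$, and its transpose.

**Lemma S1.** In (1), let $e=Z_jz-R_jV_{j-1}z=S_j^{-1}(z_j-B_jz)$. Then

$$\|V_jz\|^2=\|V_{j-1}z\|^2-\|Z_jz\|^2+e^{\top}(I-R_jR_j^{\top})^{-1}e .$$

*Proof.* Evaluate the quadratic form of $\begin{pmatrix}I&R_j\\R_j^{\top}&I\end{pmatrix}^{-1}$ at $(Z_jz,V_{j-1}z)$. One Schur complement gives $\|Z_jz\|^2+\|V_jz\|^2$. The other gives $\|V_{j-1}z\|^2+e^{\top}(I-R_jR_j^{\top})^{-1}e$. ∎

**Lemma S2.** For $r\times r$ matrices $M,K$ with $\|K\|\le1$, there is an orthogonal $O$ with $\mathrm{sym}\{M^{\top}(O-K)\}\succeq0$.

*Proof.* By approximation and compactness of the orthogonal group, we may assume that $M$ is invertible and $\|K\|<1$. Let $\|\cdot\|_*$ be the nuclear norm. For positive definite $\Lambda$, put

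$$g(\Lambda)=\|M\Lambda\|_*-\mathrm{tr}(K^{\top}M\Lambda)-\log\det\Lambda\ \ge\ \frac{1-\|K\|}{\|M^{-1}\|}\,\mathrm{tr}\,\Lambda-\log\det\Lambda .$$

The lower bound tends to infinity when an eigenvalue of $\Lambda$ tends to zero or infinity. So $g$ has a minimizer $\Lambda$. At an invertible matrix, the nuclear norm is differentiable and its gradient is the orthogonal polar factor. Let $O$ be that factor for $M\Lambda$. The first-order condition is $\mathrm{sym}\{M^{\top}(O-K)\}=\Lambda^{-1}$. ∎

The next lemma is the key step.

**Lemma S3.** Let $V$ be $w\times w$, and let $Z,R$ be $d\times w$ with $\|R\|^2\le\rho<1$. Put $E=Z-RV$. There is a $d\times w$ matrix $R'$ with $\|R'\|^2\le\rho$ such that $E'=Z-R'V$ satisfies

$$\ker E\subseteq\ker E',\qquad E'^{\top}(I-R'R'^{\top})^{-1}E'\succeq\frac{E^{\top}E}{1-\rho}.\tag{S1}$$

*Proof.* First suppose that $V$ is invertible. Replacing $Z,E$ by $ZV^{-1},EV^{-1}$, we may assume $V=I$. If $E=0$, take $R'=R$. Otherwise, multiplying $Z$ and $R$ on the right by an orthogonal matrix, we may assume

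$$E=(0,\ E_1),\qquad R=(Q,\ N),$$

where $E_1$ and $N$ are $d\times r$, and $E_1$ has rank $r\le d$.

Let $A=(\rho I-QQ^{\top})^{1/2}$. Since $NN^{\top}\preceq A^2$, we have $N=AK_0$ with $\|K_0\|\le1$. Choose a $d\times r$ matrix $H$ with orthonormal columns whose span contains the columns of $AE_1$. Apply Lemma S2 with $M=-H^{\top}AE_1$ and $K=H^{\top}K_0$, and define

$$R'=(Q,\ AHO).$$

Then $R'R'^{\top}=QQ^{\top}+AHH^{\top}A\preceq\rho I$. Since $HH^{\top}AE_1=AE_1$, we also have $R'R'^{\top}E_1=\rho E_1$. Thus $D=I-R'R'^{\top}$ satisfies $D^{-1}E_1=E_1/(1-\rho)$.

Now $E'=(0,\ E_1+\Delta)$ with $\Delta=A(K_0-HO)$, which gives the inclusion of kernels. Moreover,

$$E_1^{\top}\Delta=E_1^{\top}AH(H^{\top}K_0-O)=M^{\top}(O-K).$$

Therefore

$$(E_1+\Delta)^{\top}D^{-1}(E_1+\Delta)=\frac{E_1^{\top}E_1+2\,\mathrm{sym}(E_1^{\top}\Delta)}{1-\rho}+\Delta^{\top}D^{-1}\Delta\succeq\frac{E_1^{\top}E_1}{1-\rho}.$$

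If $V$ is singular, take invertible $V^{(n)}\to V$ and put $Z^{(n)}=E+RV^{(n)}$. This leaves $E$ unchanged. The resulting matrices $R'^{(n)}$ have a convergent subsequence, and (S1) passes to the limit. ∎

**Lemma S4.** Let $R_j=\epsilon^{1/2}r_j$ with $\|r_j\|\le\sigma_j$. As $\epsilon\to0$,

$$B_j=\tilde B_j-\epsilon S_j\sum_{i<j}r_jr_i^{\top}Z_i+O(\epsilon^2).\tag{S2}$$

The remainder is uniform in $k$ and the $r_i$. If $\sigma_i=0$, then $B_i=\tilde B_i$, and $\tilde B_i$ does not affect any other block row of $B$.

*Proof.* Induction in (1) gives $V_j=-\epsilon^{1/2}\sum_{i\le j}r_i^{\top}Z_i+O(\epsilon^{3/2})$. If $R_i=0$, then $V_i=V_{i-1}$. ∎

The last lemma is classical. For $n=4$ it is the gap in the Bell inequality studied by Cirel'son (1980).

**Lemma S5.** For $n\in\{3,4\}$, consider $\sum_{i<n}\langle y_i,y_{i+1}\rangle-\langle y_1,y_n\rangle$ subject to $\|y_i\|\le1$. Its maximum over scalars is $n-2$. Its maximum over $\mathbb R^2$ is at least $n\cos(\pi/n)>n-2$.

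*Proof.* Over scalars the maximum is attained at signs. The $n$ signed terms then have product $-1$, and exactly one of them can be made negative. In the plane, take unit vectors at successive angles $\pi/n$. ∎

### A.2. Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* The vectors $\xi_j=Z_jx$ are mutually uncorrelated, each with identity covariance. Given an admissible $u$, define $\eta_{-1}=\mathrm{cov}(u)^{-1/2}u$ and

$$R_j=\mathrm{cov}(\xi_j,\eta_{j-1}),\qquad\eta_j=(I-R_j^{\top}R_j)^{-1/2}(\eta_{j-1}-R_j^{\top}\xi_j).\tag{S3}$$

By induction, $\eta_j$ has identity covariance, is uncorrelated with $x_0,\dots,x_j$, and equals $A_ju+V_jx$ with $A_j$ invertible. So $\eta_{j-1}$ is a standardized residual of $u$ on $x_0,\dots,x_{j-1}$, and $\|R_j\|$ is the canonical correlation in Definition 1. The projection of $x_j$ on $(x_0,\dots,x_{j-1},u)$ is $\tilde B_jx+S_jR_j\eta_{j-1}$. Collecting the coefficients of $x$ gives (1).

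Conversely, given the $R_j$, let $\eta_q$ be standard normal and independent of the observed variables. Define

$$\eta_{j-1}=(I-R_j^{\top}R_j)^{1/2}\eta_j+R_j^{\top}\xi_j\qquad(j=q,\dots,0),$$

and put $u=\eta_{-1}$. Each $\eta_j$ has identity covariance and is uncorrelated with $\xi_0,\dots,\xi_j$, so (S3) holds. The coefficient of $\eta_q$ in $u$ is invertible, so $\mathrm{cov}\{(x,u)\}$ is invertible. ∎

*Proof of Theorem 1.* (i) Let $R_j,V_j$ represent $u$ in (1). We choose $d_t\times w$ matrices $R'_t$ successively, with $\|R_t'\|^2\le\rho_t$ and associated $V'_t,B'_t$. We require that the histories ending at $t$ are valid for $B'$, and that

$$\|V'_tz\|\ge\|V_tz\|\qquad\text{for all }z\in W_t.\tag{S4}$$

At the start, $V'_{-1}=0$ and $V_{-1}=0$.

At step $t$, let $X$ be a matrix whose $w$ columns span $W_t$. Deleting the last block maps $W_t$ into $W_{t-1}$. Hence (S4) at step $t-1$ gives

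$$V_{t-1}X=KV'_{t-1}X\qquad\text{for some }K\text{ with }\|K\|\le1 .$$

Apply Lemma S3 with $V=V'_{t-1}X$, $Z=Z_tX$, $R=R_tK$ and $\rho=\rho_t$. Let $R'_t$ be the resulting matrix. Then

$$E=(Z_t-R_tV_{t-1})X,\qquad E'=(Z_t-R'_tV'_{t-1})X .$$

A history in $\mathcal H$ ending at $t$ has the form $Xc$. Its validity for $B$ means $Ec=0$. By (S1), $E'c=0$, so it is valid for $B'$. Also by (S1),

$$E'^{\top}(I-R'_tR_t'^{\top})^{-1}E'\succeq\frac{E^{\top}E}{1-\rho_t}\succeq E^{\top}(I-R_tR_t^{\top})^{-1}E .$$

Together with Lemma S1 and (S4) at step $t-1$, this gives (S4) at step $t$. Proposition 1 now supplies $u'$.

(ii) Take $q=1$, $d_0=d_1=w$, $\Sigma=I$ and $R_0=R_1=\rho^{1/2}I$ with $\rho_0=\rho_1=\rho>0$. Then $B_{10}$ is invertible. The histories $(e_i,B_{10}e_i)$ have width $w$ and determine $B_{10}$. By (1), a confounder of dimension $k$ gives a coefficient matrix of rank at most $k$. ∎

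*Proof of Corollary 1.* The histories $(z_0^{(s_j)},\dots,z_j^{(s_j)})$, $j\notin\mathcal A$, are valid and have width at most $w$. If they are valid for $B'$, induction on $j$ shows that (2) defines the same worlds for $B'$ as for $B$. Apply Theorem 1. ∎

### A.3. Proof of Theorem 2

**Sufficiency.** Let $T=\{0=t_0<\dots<t_m=q\}$. Then $\tau_\pi=\tau_1\cdots\tau_m$, where the scalar $\tau_l$ is the sum of $B_\alpha$ over the $\alpha:t_{l-1}\leadsto t_l$ that avoid $F$.

Define a world $z$ as follows. Set $z_{t_{l-1}}=1$, set $z_i=0$ if $i<t_{l-1}$ or $i\in F$, and set $z_i=B_iz$ otherwise. Then $\tau_l=z_{t_l}$. By Corollary 1, $\tau_l$ has the same range $J_l$ for scalar and unrestricted confounders, and $J_l$ is a compact interval. So $I_\infty(\pi)$ is contained in the product set $J_1\cdots J_m$. The extremes of this set are products of endpoints. Since $I_1(\pi)$ is an interval, it suffices to attain any choice of endpoints with a single scalar confounder.

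Let the confounder be a scalar. We have $V_iz=0$ for $i<t_{l-1}$, so $\tau_l$ depends only on $R_{t_{l-1}},\dots,R_{t_l}$. By (1), it has three further properties:

- It is affine in $R_{t_l}$.
- It depends on $R_{t_{l-1}}$ only through $V_{t_{l-1}}z$, and is affine in that quantity, which is a monotone function of $R_{t_{l-1}}$.
- It is unchanged if all of $R_{t_{l-1}},\dots,R_{t_l}$ change sign.

By the first two properties, each endpoint of $J_l$ is attained with $R_t^2=\rho_t$ at both $t=t_{l-1}$ and $t=t_l$. By the third, the solutions for $l=1,\dots,m$ can be made successively to agree at their shared nodes. Together they define the required confounder.

**Necessity when (3) fails.** We show that $I_1(\pi)\ne I_2(\pi)$ for suitable $\Sigma$ and $\rho_j=\epsilon\sigma_j^2$ with $\epsilon$ small. Any strictly block lower triangular $\tilde B$ occurs with all $S_j=I$, by taking $\Sigma=(I-\tilde B)^{-1}(I-\tilde B)^{-\top}$.

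*Step 1: the first-order bias.* Take $\tilde B_{ji}=\beta_{ji}e_1e_1^{\top}$ with scalars $\beta_{ji}$, and let $\bar r_j$ be the first row of $r_j$. To first order, only the $(1,1)$ entries of the blocks of $B-\tilde B$ affect $\tau_\pi$. By (S2), this entry of block $(j,h)$ is

$$-\epsilon\Big\{\langle\bar r_h,\bar r_j\rangle-\sum_{h<i<j}\beta_{ih}\langle\bar r_i,\bar r_j\rangle\Big\}+O(\epsilon^2).$$

Summing over the edges of all paths gives

$$\tau_\pi=\tilde\tau_\pi-\epsilon\sum_{i<j}G_{ij}\langle\bar r_i,\bar r_j\rangle+O(\epsilon^2),$$

where

$$G_{ij}=\sum_{\alpha:0\leadsto i}\ \sum_{\omega:j\leadsto q}\beta_\alpha\beta_\omega\big[f(\alpha\cup\omega)-f\{(\alpha\setminus\{i\})\cup\omega\}\big].$$

*Step 2: the choice of coefficients.* Let $t$ be the first node that is not forced, forbidden or free. Let $T_0$ be the set of forced nodes before $t$, and let $g=\max T_0$. For $\omega\subseteq\{t+1,\dots,q\}$, define its *type* as

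$$(f_0(\omega),f_1(\omega))=\big(f(T_0\cup\omega),\ f(T_0\cup\{t\}\cup\omega)\big).$$

At least two of the types $(0,1)$, $(1,0)$, $(1,1)$ occur. Indeed, all earlier nodes are forced, forbidden or free, so if only one of these types occurred, then $t$ would be forced, forbidden or free, respectively.

Set $\beta_{ji}=1$ for consecutive elements $i<j$ of $T_0\cup\{t\}$. Regard $\beta_{ji}$ as a variable when $j>t$ and either $i=g$ or $i\ge t$. Set all other coefficients to zero. For $j>t$, let $H_j^s=\sum_{\omega:j\leadsto q}\beta_\omega f_s(\omega)$. Then

$$G_{gt}=\sum_{j>t}\beta_{jt}H_j^1,\qquad G_{gj}=H_j^0,\qquad G_{tj}=H_j^1-H_j^0 .$$

In these polynomials, and in $G_{jl}$ for $t<j<l$, distinct nonvanishing terms are distinct monomials. So there is no cancellation.

*Step 3: a chordless cycle.* There are two cases.

(a) Suppose that $G_{gj}\not\equiv0$ and $G_{tj}\not\equiv0$ for some $j>t$. Use the cycle $(g,t,j)$. Some $H_n^1$ is not identically zero, because type $(0,1)$ or $(1,1)$ occurs. The variable $\beta_{nt}$ appears in neither $G_{gj}$ nor $G_{tj}$.

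(b) Otherwise, type $(1,0)$ does not occur. So there are $\omega:j\leadsto q$ of type $(0,1)$ and $\omega':l\leadsto q$ of type $(1,1)$. Thus $G_{tj},G_{gl}\not\equiv0$. Since (a) fails, $G_{gj}\equiv G_{tl}\equiv0$ and $j\ne l$.

If $j<l$, then $f_0(\omega')=1$, while $f_0(\{j\}\cup\omega')=0$ because $G_{gj}\equiv0$. Hence $G_{jl}\not\equiv0$.

If $l<j$, then $f_0$ and $f_1$ agree at $\{l\}\cup\omega$ because $G_{tl}\equiv0$, but they differ at $\omega$. So adding $l$ to $\omega$ changes one of them, and $G_{lj}\not\equiv0$.

Use the cycle $(g,t,j,l)$, whose two chords have zero coefficients. With $n=\max(j,l)$, we have $H_n^1\not\equiv0$. The variable $\beta_{nt}$ appears in no coefficient of the cycle except $G_{gt}$.

*Step 4: the gap.* In either case, fix the variables other than $\beta_{nt}$ so that $H_n^1$ and the cycle coefficients other than $G_{gt}$ are nonzero. Set $\sigma_i=0$ off the cycle. The edges other than $\{g,t\}$ form a chain, so positive $\sigma_i$ can be chosen on the cycle with $|G_{ii'}|\sigma_i\sigma_{i'}=1$ on each of these edges. Now choose $\beta_{nt}$ so that $|G_{gt}|\sigma_g\sigma_t=1$ and the product of the cycle coefficients is negative.

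After rescaling the $\bar r_i$ and changing their signs, $\sum G_{ij}\langle\bar r_i,\bar r_j\rangle$ is the form in Lemma S5. Hence $\min I_2(\pi)<\min I_1(\pi)$ for small $\epsilon$.

**Necessity when (3) holds but $d_t\ge2$ for some $t\in T$.** Let $g<t<l$ be consecutive in $T$, and take all $S_j=I$. Set $\tilde B_{ji}=e_1e_1^{\top}$ for consecutive elements of $T$, except that $\tilde B_{lt}=e_1e_2^{\top}$. Set all other blocks to zero. Take $\sigma_g=\sigma_t=\sigma_l=1$ and all other $\sigma_i=0$. Then $B_j=0$ for $j\notin T$, and

$$\tau_\pi=e_1^{\top}B_{lt}B_{tg}e_1=-\epsilon\,\big(e_2^{\top}r_tr_g^{\top}e_1+e_1^{\top}r_lr_t^{\top}e_1\big)+O(\epsilon^2).$$

For fixed $r_t$, the bracket has maximum $\|r_t^{\top}e_1\|+\|r_t^{\top}e_2\|$. The maximum of this sum is $\sqrt2$ for $k=1$ and $2$ for $k=2$. ∎

### A.4. Proofs of Theorems 3–4

*Proof of Theorem 3.* (i) In (2), take $\mathcal A=\{0\}$ and the two regimes $z_0^{(s)}=s$ for $s\in\{0,1\}$. The worlds share the coordinates

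$$z_j=s_jB_{j0}+\sum_{1\le i<j}B_{ji}z_i\qquad(j\ge1),$$

and $z_q=\tau_\pi$. Corollary 1 gives $\kappa(\pi)\le2$.

Let $j$ be the first node with $s_j=1$. The mediators before $j$ are forbidden. If no other $s_i$ equals 1, then $j$ is forced and the later mediators are free. Otherwise $j$ is neither forced nor forbidden, and it is free exactly when $s_i=1$ for all $i\ge j$. In that case the later mediators are free too. Theorem 2 completes the proof.

(ii) Put $v_j^{(s)}=V_jz^{(s)}$. By (1), for $j\ge1$,

$$z_j=s_j\tilde B_{j0}+\sum_{1\le i<j}\tilde B_{ji}z_i+S_jR_jv_{j-1}^{(s_j)}.$$

Solving this triangular system gives (4). The same equation gives

$$Z_jz^{(s)}=(s_j-s)b_j+R_jv_{j-1}^{(s_j)},$$

which also holds for $j=0$. Substituting in (1) gives (5). By (i), we may take $k=2$.

(iii) Below, $C$ denotes constants depending only on $\bar\rho$, and $\eta\in(0,1)$ will be chosen at the end.

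*Step 1: bounded dimension.* The matrix $R_j$ enters (4)–(5) only through $R_j^{\top}h_j$, $R_j^{\top}b_j$ and $R_j^{\top}R_j$. If $d_j>4$, fix a four-dimensional subspace containing $h_j$ and $b_j$. An orthogonal map fixing these two vectors moves both columns of $R_j$ into that subspace. So we may assume $d_j\le4$.

*Step 2: a grid.* If $\rho_j=0$, take $R_j=0$. Otherwise write a singular value decomposition $R_j=O_1\Delta O_2^{\top}$. Write each singular value as $2t/(1+t^2)$ with $0\le t\le\bar t$, where $2\bar t/(1+\bar t^2)=\rho_j^{1/2}$ and $\bar t<1$.

Fix all other $R_i$ at feasible values, and let $D=(I-R_j^{\top}R_j)^{-1/2}$. Then $\tau_\pi-L$ is an affine function of $(R_j,\ D,\ DR_j^{\top},\ DR_j^{\top}R_j)$, with values in $[0,U-L]$.

For fixed $\Delta$, it is a polynomial of degree at most two in $(O_1,O_2)$. On the product of the two orthogonal groups, such polynomials form a fixed finite-dimensional space of Lipschitz functions. By equivalence of norms, the Lipschitz constant is at most $C(U-L)$.

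As a function of one parameter $t$, it equals $Q(t)/(1-t^4)$, where $Q$ is a polynomial of degree at most four and $0\le Q\le U-L$ on $[0,\bar t]$. Markov's inequality for polynomials gives $|Q'|\le32(U-L)/\bar t$ there. So the Lipschitz constant in $t/\bar t$ is at most $C(U-L)$.

Take an $\eta$-net in $O_1$, $O_2$ and the parameters $t/\bar t$. It gives $O(\eta^{-9})$ feasible values of $R_j$. Rounding the nodes to their grids one at a time changes $\tau_\pi$ by at most $C(q+1)\eta(U-L)$.

*Step 3: searching the grid.* The state after node $j$ consists of $v_j^{(0)}$, $v_j^{(1)}$ and the partial sum in (4), and lies in $\mathbb R^5$. For fixed feasible later matrices, $\tau_\pi$ is an affine function of the state. On reachable states, this function takes values in $[L,U]$.

We use the following result of Agarwal et al. (2004). In fixed dimension, any set of $N$ points has a subset, of size polynomial in $1/\eta$, whose width in every direction is at least $1-\eta$ times that of the full set. The subset can be computed in time polynomial in $N$ and $1/\eta$.

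At each node, apply every grid value of $R_j$ to every retained state. Retain only such a subset of the results. For every continuation, this lowers the maximum of $\tau_\pi$, and raises its minimum, by at most $\eta(U-L)$. The total error from Steps 2 and 3 is therefore at most $C(q+1)\eta(U-L)$. Take $\eta=\delta/\{C(q+1)\}$. ∎

*Proof of Theorem 4.* (i) For each $j\ge1$ and $\omega:j\leadsto q$, define a history ending at $j$ by

$$z_i^{\omega}=\sum_{\alpha:0\leadsto i}f(\alpha\cup\omega)B_\alpha\qquad(0\le i\le j).\tag{S5}$$

Splitting off the last edge of $\alpha$ shows that $z_j^\omega=B_jz^\omega$. The coordinate $z_0^\omega$ does not depend on $B$, and $z_i^\omega=z_i^{\{i\}\cup\omega}$ for $1\le i<j$. Hence, by induction on $j$, any $B'$ for which these histories are valid generates the same histories. In particular, it has the same effect $\tau_\pi=z_q^{\{q\}}$.

It remains to bound the width, which is clearly at most $\dim(x)$. We have $\dim W_q\le1$. For $t<q$ and $j\geq t$, the segment $(z_0^\omega,\dots,z_t^\omega)$ is the image of the function $\alpha\mapsto f(\alpha\cup\omega)$, on subsets of $\{0,\dots,t\}$, under a linear map that does not depend on $\omega$. If $j>t$, this function is a column of the cut matrix. If $j=t$, it is obtained from a column by the substitution $\alpha\mapsto\alpha\cup\{t\}$. Thus $\dim W_t\le2\,\mathrm{rk}(\pi)$, and Theorem 1 applies.

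In the remaining parts, all $S_j=I$. Short coefficients and bounds that are not specified are zero.

(ii) Order the nodes as $0,t_1,\dots,t_n,m,m',t'_1,\dots,t'_n,q$. The nodes $m,m'$ have dimension $n$, and the others are scalars. Let $\pi$ consist of the $n$ paths

$$0\to t_i\to m\to m'\to t'_i\to q .$$

Then $\mathrm{rk}(\pi)\le n$. Give the five edges of the $i$th path the short coefficients $1,e_i,0,e_i^{\top},1$. Let $\rho_m=\rho_{m'}=\rho>0$. Only block row $m'$ of $B$ differs from that of $\tilde B$, and

$$\tau_\pi=\mathrm{tr}\,B_{m'm}=-\mathrm{tr}\{R_{m'}(I-R_m^{\top}R_m)^{-1/2}R_m^{\top}\}.$$

The matrix has rank at most $\min(k,n)$ and norm at most $\lambda=\rho/(1-\rho)^{1/2}$. So $|\tau_\pi|\le\min(k,n)\lambda$. Both signs are attained by $R_{m'}=\pm R_m$ with all singular values equal to $\rho^{1/2}$.

(iii) Order the scalar mediators as

$$t_1,\dots,t_n,\quad m_1,\dots,m_n,\quad t'_1,\dots,t'_n,\quad m'_1,\dots,m'_n .$$

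Let $\pi$ consist of the paths

$$0\to t_i\to m_i\to m'_i\to q\qquad(1\le i\le n),$$

$$0\to t_i\to m_i\to m_j\to t'_i\to m'_i\to m'_j\to q\qquad(i<j).$$

Give short coefficient 1 to the edges $0\to t_i$, $t_i\to m_i$, $t'_i\to m'_i$ and $m'_i\to q$. Give short coefficient $1/(n\epsilon)$ to the edges $m_j\to t'_i$. Put bound $\epsilon$ on each $m_i$ and $m'_i$, and call their rescaled parameters $r_i$ and $r'_i$.

The large coefficients lie in rows with bound zero, so they do not affect the remainder in Lemma S4. That lemma gives $\tau_\pi=-\epsilon\Phi+O(\epsilon^2)$, where

$$\Phi=\sum_i\langle r_i,r'_i\rangle-\frac1n\sum_{i<j}\langle r_i,r_j\rangle\langle r'_i,r'_j\rangle,\qquad\|r_i\|,\|r'_i\|\le1 .$$

Let $\delta_i=\|r_i-r'_i\|$. Then $\langle r_i,r'_i\rangle\le1-\delta_i^2/2$, and

$$-\langle r_i,r_j\rangle\langle r'_i,r'_j\rangle\le\tfrac14\big(\langle r_i,r_j\rangle-\langle r'_i,r'_j\rangle\big)^2\le\tfrac12(\delta_i^2+\delta_j^2).$$

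So $\Phi\le n-\sum_i\delta_i^2/(2n)$. It follows that $\Phi=n$ exactly when $r_i=r'_i$ and the $r_i$ are orthonormal. This is possible in dimension $n$. By compactness, the maximum in any smaller dimension is below $n$. Hence $\kappa(\pi)\ge n$.

(iv) We reduce from maximum cut through the incidence matrix, following an idea of Alon and Naor (2006). Take a graph with $n$ vertices and $m\ge1$ edges. Let $A$ be its $m\times n$ signed incidence matrix and $\mathrm{MC}$ its maximum cut size. Put $N=n+m+1$ and $\epsilon=N^{-3}$.

Use one mediator for each vertex $i$, followed by one for each edge $e$. Let $F$ be the set of edge mediators. Set $\tilde B_{ei}=\epsilon^{-2}A_{ei}$ and all $\rho_j=\epsilon$. Then $\Sigma$ is an integer matrix with entries of polynomial size.

By Theorem 2, we may take $k=1$. Apply (1) to the world with $z_0=1$ and $z_e=0$ for $e\in F$. This gives

$$\tau_\pi=-R_0R_q\Big(\gamma_0+\epsilon^{-2}\sum_{e,i}\gamma_{ei}A_{ei}R_eR_i\Big).$$

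Each $\gamma$ is a product of at most $N$ factors $(1-R_j^2)^{\pm1/2}$, so $|\gamma-1|\le N\epsilon$. With $R_j=\epsilon^{1/2}r_j$, it follows that

$$\Big|\tau_\pi+r_0r_q\sum_{e,i}A_{ei}r_er_i\Big|\le2\epsilon+2mN\epsilon\le4/N .$$

The maximum of $\sum_{e,i} A_{ei}r_er_i$ over $r_e,r_i\in[-1,1]$ is $2\,\mathrm{MC}$. Hence $I_\infty(\pi)=[-U,U]$ with $|U-2\,\mathrm{MC}|\le4/N$.

An estimate of $U$ with error at most $2U/100$ would thus approximate $\mathrm{MC}$ within a factor $51/49+o(1)$. Håstad (2001) proved that approximating maximum cut within any constant factor below $17/16$ is NP-hard, and $51/49<17/16$. ∎

### A.5. Proofs of Propositions 2–3

*Proof of Proposition 2.* Equations (4)–(5) hold for every $k$. With $R_j=\epsilon^{1/2}r_j$, they give

$$\tau_\pi=\tilde\tau_\pi+\epsilon\sum_{i<j}(s_j-s_i)\,h_j^{\top}r_jr_i^{\top}b_i+O(\epsilon^2).\tag{S6}$$

The sum is bilinear in $\{r_j:s_j=0\}$ and $\{r_j:s_j=1\}$, so its range is a symmetric interval $[-M_k,M_k]$. Theorem 3(i) gives $M_\infty=M_2$. The sum is additive over the columns of the $r_j$, and each column is feasible for $k=1$. Hence $M_2\le2M_1$.

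Krivine (1979) proved that, for any real matrix $G$, the maximum of $\sum G_{ij}\langle y_i,y'_j\rangle$ over vectors in the unit disk of $\mathbb R^2$ is at most $\sqrt2$ times its maximum over $[-1,1]$. For scalar mediators, this gives $M_2\le\sqrt2M_1$.

For equality, take $q=3$, $(s_1,s_2,s_3)=(1,1,0)$ and $S_j=\sigma_j=1$. Let $\tilde B_{10}=\tilde B_{20}=\tilde B_{31}=1$, $\tilde B_{32}=-1$, and let the other coefficients be zero. After sign changes, the sum in (S6) is the form of Lemma S5 with $n=4$. ∎

*Proof of Proposition 3.* By (1), the indirect effect is $(S_2/S_0)(\theta-\psi)^{\top}(\beta-\phi)$, where

$$\phi=\frac{R_1R_0^{\top}}{(1-\|R_0\|^2)^{1/2}},\qquad\psi=R_1(I-R_1^{\top}R_1)^{-1/2}R_2^{\top}.$$

Under the common bound $\rho$, both vectors have norm at most $\lambda=\rho/(1-\rho)^{1/2}$. They are collinear if $k=1$. Taking $R_1/\rho^{1/2}$ to have orthonormal columns attains all such collinear pairs for $k=1$, and all such pairs for $k=2$. These ranges are due to Zhang and Ding (2022, Propositions 2 and 4).

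Write $P=\theta^{\top}\beta$, $N=\|\theta\|^2+\|\beta\|^2$ and $W=(\|\theta\|^2\|\beta\|^2-P^2)^{1/2}$.

For $k=1$, the inner product $(\theta-\psi)^{\top}(\beta-\phi)$ is affine in each of the two signed lengths. Its minimum is therefore the smaller of

$$P-\lambda\|\theta+\beta\|+\lambda^2\qquad\text{and}\qquad P-\lambda\|\theta-\beta\|-\lambda^2 .$$

Since $4P=\|\theta+\beta\|^2-\|\theta-\beta\|^2$, both first vanish at $\lambda_1$.

For $k=2$ and $\lambda<\min(\|\theta\|,\|\beta\|)$, the two vectors can be turned away from each other through angles $a=\arcsin(\lambda/\|\theta\|)$ and $a'=\arcsin(\lambda/\|\beta\|)$, and no further. They first become orthogonal when $a+a'=\arcsin\{P/(\|\theta\|\|\beta\|)\}$, which happens within this range of $\lambda$. The identity

$$\sin^2(a+a')=\sin^2a+\sin^2a'+2\sin a\sin a'\cos(a+a')$$

then gives $\lambda_\infty^2=P^2/(N+2W)$.

Finally,

$$\lambda_1^2=\frac{2P^2}{N+(N^2-4P^2)^{1/2}}\le2\lambda_\infty^2,$$

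with equality when $\|\theta\|=\|\beta\|$. Since $\mathrm{RV}_\infty\le\mathrm{RV}_1$,

$$\frac{\mathrm{RV}_\infty}{\mathrm{RV}_1}=\frac{\lambda_\infty}{\lambda_1}\left(\frac{1-\mathrm{RV}_\infty}{1-\mathrm{RV}_1}\right)^{1/2}\ge2^{-1/2}.$$

The ratio tends to $2^{-1/2}$ as $\|\theta\|=\|\beta\|\to0$. ∎
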